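# Equilibrium models that are kernel GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit layer is specified by a problem that its output must solve: a fixed point equation in a deep equilibrium model (DEQ), and an optimisation problem in a deep declarative network (DDN). Tsuchida et al. (2022) proved that fitting a kernelised generalised linear model (kGLM) is a DEQ whose hidden weights are multiples of one positive semidefinite matrix. We turn this inclusion into an equality. Every DEQ to which the implicit function theorem applies is, on any compact set of inputs, exactly a kGLM predictor with polynomially many auxiliary observations. Its weights need not be symmetric, contractive or monotone, and its equilibrium need not be stable. The exponential family is arbitrary, and one log-concave prior factor serves all DEQs with given activations, so only the kernel changes. Monotone DEQs of width $N$ need just $2N+1$ auxiliary observations. For the tanh family with a Gaussian prior we classify the representable DEQs completely, which shows that the prior factor cannot be dropped.

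## 1 Introduction

DEQs (Bai et al., 2019) and DDNs (Amos & Kolter, 2017; Gould et al., 2021) both define a layer without prescribing how to compute it. Tsuchida et al. (2022, Theorem 3) connected the two. They showed that the maximum a posteriori estimate of a kGLM satisfies a DEQ equation, with weights read off from the kernel and activations read off from the likelihood and the prior.

Those weights are symmetric and semidefinite, and unconstrained training preserves neither property. For other weights, their Appendix I bounds the distance to a kGLM by the size of the asymmetry and indefiniteness. There also seems to be an obstruction to any exact converse, since a general layer is not a gradient (Dai & Du, 2026). We ask: (1) *Which DEQs compute the prediction of a kGLM exactly?* (2) *Which part of the statistical model decides the answer?*

**Contributions.** (1) We prove that every regular DEQ is a kGLM predictor (Theorem 5), so the two model classes coincide (Corollary 6). Monotone DEQs have a closed-form representation of linear size (Proposition 7). (2) We show that the prior decides the answer. With a tanh likelihood and a Gaussian prior, no number of auxiliary observations produces anything beyond the weights of Tsuchida et al. with repeated observations (Theorem 8).

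**Notation.** Scalar functions act on vectors coordinatewise. We write $\mathbb 1$ for a vector of ones, $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{Lip}$ for the Lipschitz constant. The input $t$ ranges over a compact set $\mathcal C\subset\mathbb R^d$. In a kGLM, $t$ is the vector $T(Y)$ of sufficient statistics. The objective is defined for all real $t$, and we allow such values.

**Example implication of result.** Take a trained DEQ that inpaints images from $d$ visible pixels, using softmax attention, layer normalisation and smooth activations. Suppose that its equilibrium depends continuously on the image and is nondegenerate. Treat the visible pixels as $d$ observations and append some observations whose responses never change. Then there is a kernel, independent of the image, for which the fitted kGLM predicts exactly the same missing pixels as the DEQ on every image in $[0,1]^d$.

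## 2 Deep equilibrium models

A DEQ of width $N$ is a system

$$u=W\phi(u)+Ut+b,\qquad F(t)=V\phi(u)+V_0t+c, \tag{1}$$

where $\phi(u)=(\phi_1(u_1),\dots,\phi_N(u_N))$. All matrices are unrestricted.

**Choosing a fixed point.** We require only the condition under which DEQs are differentiated implicitly.

**Definition 1.** The map $F$ is computed by a *regular* DEQ on $\mathcal C$ if each $\phi_i$ is $C^1$ and (1) holds for a continuous $u^*:\mathcal C\to\mathbb R^N$ such that
$$J(t)=I-W\operatorname{diag}\phi'(u^*(t))$$
is invertible for all $t\in\mathcal C$.

Other fixed points may exist, and $u^*$ may be repelling.

**Composite layers.** Form (1) covers every equation $z=g_\theta(z;t)$ in which $g_\theta$ is a finite composition of affine maps, products and univariate $C^1$ functions. Give each coordinate of $z$ and each intermediate result its own unit, and use
$$xy=\tfrac14(x+y)^2-\tfrac14(x-y)^2. \tag{2}$$
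Functions such as $1/x$ are modified outside the compact range on which they are evaluated. Eliminating the intermediate units from the linearised system shows that $J$ is invertible exactly when $I-\partial_zg_\theta$ is.

**Monotone layers.** The following class is due to Winston & Kolter (2020), and to Revay et al. (2020) for general $\Delta$. It permits ReLU activations.

**Definition 2.** The DEQ (1) is *monotone* if each $\phi_i$ is nondecreasing and 1-Lipschitz, and $\Delta(I-W)+(I-W)^\top\Delta\succ0$ for some positive diagonal $\Delta$.

## 3 Exact equivalence between DEQs and kGLMs

### 3.1 Setting: a kGLM with auxiliary observations

**Inner problem.** We use the model of Tsuchida et al. (2022). Fix a regular minimal exponential family with sufficient statistic $T$ and log partition function $A:\mathbb R\to\mathbb R$, so that $A$ is smooth and $A''>0$. The prior is a centred Gaussian process with kernel $k$, multiplied at each observed coordinate by a factor $q=e^{-Q}$. Here $Q:\mathbb R\to\mathbb R$ is convex and $C^1$. We absorb the regularisation parameter into $k$.

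With $K=k(X,X)$ and sufficient statistics $\bar t\in\mathbb R^n$, the prediction at coordinates $\widetilde X$ is

$$f^*(\widetilde X)=k(\widetilde X,X)\alpha^*,\qquad \alpha^*\in\operatorname*{arg\,min}_{\alpha\in\mathbb R^n}\ -\alpha^\top K\bar t+\mathbb 1^\top(A+Q)(K\alpha)+\tfrac12\alpha^\top K\alpha. \tag{3}$$

Put $\sigma=A'$, $\rho=Q'\circ\sigma^{-1}$ and $\psi=A'+Q'$. Fix any response $y_0$ and let $t_0=T(y_0)$.

**Definition 3.** The map $F$ is a *kGLM predictor on $\mathcal C$ with $r$ auxiliary observations* if there is one kernel on $X\cup\widetilde X$, with $n=d+r$, such that (3) with $\bar t=(t,t_0\mathbb 1)$ gives $f^*(\widetilde X)=F(t)$ for all $t\in\mathcal C$.

Thus the input is not encoded, the output is not post-processed, and every observation has unit weight.

### 3.2 Main result: deriving a kGLM from a DEQ

Tsuchida et al. assume $K\succ0$ (their Assumption 1) to identify predictions, and a contraction condition (their Assumption 2) to obtain a unique fixed point. Their direction of the equivalence needs neither. This follows from a standard monotonicity argument, given in Appendix A.

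**Proposition 4.** *For every positive semidefinite kernel and every $\bar t$, problem (3) has a minimiser, and*
$$z=\sigma\big(-Kz+K\bar t-K\rho(z)\big) \tag{4}$$
*has exactly one solution $z^*$. Moreover, $f^*(\widetilde X)=k(\widetilde X,X)\big(\bar t-z^*-\rho(z^*)\big)$. If $Q$ is $C^2$, this prediction is computed by a regular DEQ.*

Our main result is the converse. It is proved in Appendix D.

**Theorem 5.** *Fix an exponential family as above and a countable set $\mathcal S$ of $C^1$ activations. There is a single log-concave factor $q$ with the following property.*

*Let $F$ be computed on a compact set $\mathcal C\subset\mathbb R^d$ by a regular DEQ of width $N$ with activations in $\mathcal S$. Then $F$ is a kGLM predictor on $\mathcal C$ with factor $q$, a strictly positive definite kernel, and $2m+1$ auxiliary observations, where*
$$m=(2d+1)(d+N+N^2)+6N^2+11N. \tag{5}$$

*If $A''$ is bounded, $q$ can be chosen so that all these kGLMs also satisfy*
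$$\|K\|\,\sup A''\,\operatorname{Lip}(\mathrm{id}+\rho)<1. \tag{6}$$

The factor $q$ does not depend on $d$, $N$, $\mathcal C$ or the weights. The count (5) does not depend on how close $J$ is to being singular. Condition (6) is the Lipschitz form of Assumption 2, and makes (4) a contraction.

**Corollary 6.** *Fix any exponential family as above. A map on a compact set is computed by a regular DEQ if and only if it is a kGLM predictor for some $C^2$ log-concave factor $q$.*

For monotone DEQs the construction is smaller and explicit (Appendix B).

**Proposition 7.** *For every exponential family as above, a monotone DEQ of width $N$ is a kGLM predictor on any compact set, with $2N+1$ auxiliary observations, a strictly positive definite kernel, and a log-concave factor that depends on the DEQ and the set.*

Now let $q\equiv1$ and $A=\log\cosh$, so that $\sigma=\tanh$. This is kernel logistic regression up to an affine change of variables. We give this model extra freedom. A *Gaussian-prior tanh kGLM* may have any number of observations, any positive semidefinite kernel, any prior mean, and statistics $\bar t$ that are any affine function of $t$.

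Consider a DEQ with $\phi_i=\tanh$ and a real-analytic solution $u^*$ on an open ball. Regular solutions are analytic by the implicit function theorem. Call the DEQ *reduced* if:

- no $u_i^*$ is constant, and $u_i^*\not\equiv\pm u_j^*$ for $i\ne j$;
- from each unit, a directed path of nonzero weights leads to the output.

Deleting and merging units reduces any such DEQ without changing $F$.

**Theorem 8.** *A reduced tanh DEQ agrees on an open ball with some Gaussian-prior tanh kGLM if and only if*
$$W=-K_0\Delta,\qquad U=K_0B,\qquad (V,V_0)=C\,(W,U) \tag{7}$$
*for a symmetric $K_0\succeq0$, a diagonal matrix $\Delta$ of positive integers, and matrices $B$ and $C$.*

The proof is in Appendix E. The entries of $\Delta$ count repeated observations. For $N\ge2$, the matrices $W$ allowed by (7) form a set of measure zero.

### 3.3 Remarks on the equivalence

**Why asymmetry is no obstruction.** In an optimisation problem, if one variable acts on another then the second acts back on the first. We represent each unit by two observations, whose forward actions add and whose reactions cancel. The kernel is symmetric, but on the solution it behaves like an arbitrary weight matrix.

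**Why instability is no obstruction.** The pairing yields a convex problem when feedback is weak. We therefore compute an approximate equilibrium and inverse Jacobian without feedback, and use feedback only for a Newton-type correction. Kolmogorov's superposition theorem bounds the size of the approximate part. It cannot supply exactness, because its functions are merely continuous and its outer functions vary with the target. Exactness comes from the correction.

**Other declarative nodes.** Let $\mathcal E(z;t)$ be an objective, possibly nonconvex, built from affine maps, products and univariate $C^2$ functions. A continuous branch of nondegenerate minimisers is a regular solution of $z=z-\nabla_z\mathcal E$. It is therefore a kGLM predictor too.

**Limitations.** The factor in Theorem 5 is engineered, and is not a prior one would choose for modelling. We do not bound the condition number of $K$ or the size of the readout. Building the kernel requires an approximation of $u^*$ on all of $\mathcal C$, so the theorem does not give a faster solver. Theorem 8 is proved only for the tanh family.

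## 4 Examples

**A rotation.** Let $z=\tanh(Wz+t)$ and $F=z$, with $W=\begin{pmatrix}0&\kappa\\-\kappa&0\end{pmatrix}$ and $\kappa\ne0$. This DEQ is monotone, so five auxiliary observations suffice. It is reduced because $t\mapsto u^*$ is a local diffeomorphism. Since (7) forces $W_{12}W_{21}\ge0$, no Gaussian-prior tanh kGLM of any size reproduces it.

**A feedforward network.** A ReLU network with $N$ neurons has a strictly triangular $W$. Diagonal rescaling makes $\|W\|<1$, so the network is monotone. At any depth it is a kGLM predictor with $2N+1$ auxiliary observations.

**An unstable ring.** Let $z=\tanh(-\kappa\Pi z+t)$, where $\Pi$ cyclically permutes three coordinates and $\kappa>2$. The equilibrium is unique, because a composition of three decreasing maps is decreasing. It is regular, because $\det J=1+\kappa^3\prod_i\operatorname{sech}^2u_i^*>0$. At $t=0$, two eigenvalues of $J$ have real part $1-\kappa/2<0$, so fixed point iteration is unstable at every positive damping. Theorem 5 still represents this map by a convex kGLM whose layer (4) is a contraction.

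## 5 Discussion and conclusion

**Related work.** Earlier statistical interpretations of DEQs impose structure on the weights. Besides Tsuchida et al. (2022), Tsuchida & Ong (2023) obtain layers with tied matrices $W$ and $W^\top$ from latent variable models. Their uniqueness result needs no contraction for canonical links. Xie et al. (2021) recover a convex objective for layers $W^\top\sigma(Wz+Ux+b)$, for two such layers in composition, and for more layers in a limit. Winston & Kolter (2020) and Revay et al. (2020) treat asymmetric weights through monotone inclusions. Proposition 4 belongs to this line of work.

With an unrestricted objective, every continuous map arises from a parametric convex program (Baes et al., 2008). Continuous piecewise affine maps arise from linear or quadratic programs (Hempel et al., 2015), and convex resistive networks approximate ReLU networks (Scellier & Mishra, 2023). Theorem 5 is exact for nonlinear implicit maps, keeps the fixed form (3), and has polynomial size.

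Several ingredients have precedents. Pairing a convex function with its conjugate to make a monotone problem variational goes back to Brezis & Ekeland (1976); see also Ghoussoub (2009). Doubling variables to remove asymmetry is used in mechanics (Galley, 2013). Appendix B adapts these ideas to (3). Maiorov & Pinkus (1999) stored countably many functions in one activation and combined this with Kolmogorov's theorem, for approximation. Perron–Frobenius rescaling of implicit models appears in El Ghaoui et al. (2021). Lemma 14 is an analogue, for networks with feedback, of the identifiability results of Sussmann (1992), Fefferman (1994) and Vlačić & Bölcskei (2020).

**Conclusion.** On compact sets, kGLMs and regular DEQs compute the same maps. A DEQ initialised as a kGLM is therefore still a kGLM after training, on a larger dataset and with a suitable prior, provided it remains regular. We leave open whether a prior in common use can replace the one constructed here.

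## A From kGLMs to DEQs

*Proof of Proposition 4.* The objective is a strongly convex function of $K^{1/2}\alpha$, so it has a minimiser. Stationarity reads $K(\alpha^*-\bar t+\psi(K\alpha^*))=0$. Hence $\eta=K\alpha^*$ solves
$$\eta=K(\bar t-\psi(\eta)). \tag{8}$$

Let $\eta$ and $\eta'$ be two solutions and put $\zeta=\psi(\eta)-\psi(\eta')$. Since $\psi$ is increasing,
$$0\le\zeta^\top(\eta-\eta')=-\zeta^\top K\zeta.$$
Thus $K\zeta=0$ and $\eta=\eta'$. The substitution $z=\sigma(\eta)$ is a bijection between solutions of (8) and (4), and $z+\rho(z)=\psi(\eta)$.

Positive semidefiniteness of the kernel gives $\ker K\subseteq\ker k(\widetilde X,X)$. Therefore
$$f^*(\widetilde X)=k(\widetilde X,X)(\bar t-\psi(\eta)). \tag{9}$$

Equations (8) and (9) have the form (1) with activation $\psi$. If $Q$ is $C^2$, then $K\operatorname{diag}\psi'(\eta)$ is a product of two positive semidefinite matrices, so its eigenvalues are nonnegative. Hence $J$ is invertible, and the unique solution is continuous by the implicit function theorem. ∎

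A prior mean adds constant vectors to the right sides of (8) and (9), with the same proof.

## B From contractive networks to kGLMs

A *gate network* of size $m$ is a system
$$z=\gamma(s),\qquad s=Sz+Bt+s_0, \tag{10}$$
with scalar gates $\gamma_1,\dots,\gamma_m$. It *realises* $F$ if it has a bounded solution $(s(t),z(t))$ on $\mathcal C$ such that $F(t)$ is a fixed affine function of $(t,z(t))$.

*Dilating* by $\tau>0$ replaces $\gamma_i$ by $\tau\gamma_i(\cdot/\tau)$ and multiplies $s,z,B,s_0$ by $\tau$. It preserves $S$, the Lipschitz constants of the gates, and the property of realising $F$.

### B.1 Doubling

**Lemma 9.** *Suppose $\operatorname{Lip}\gamma_i\le L<1$ for all $i$. Put $S_\pm=(S\pm S^\top)/2$ and*
$$H=\begin{pmatrix}S_+&-S_-\\S_-&-S_+\end{pmatrix},\quad \bar B=\begin{pmatrix}B\\B\end{pmatrix},\quad \bar s_0=\begin{pmatrix}s_0\\s_0\end{pmatrix},\quad \bar z=\begin{pmatrix}z\\-z\end{pmatrix},\quad v=\begin{pmatrix}s-z\\s+z\end{pmatrix}.$$
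*Define $g_i=\gamma_i\circ(\mathrm{id}-\gamma_i)^{-1}$ and $g_{m+i}=-\gamma_i\circ(\mathrm{id}+\gamma_i)^{-1}$. Then $H$ is symmetric, $\|H\|=\|S\|$, and every solution of (10) satisfies*
$$\bar z_i=g_i(v_i),\qquad v=-(I-H)\bar z+\bar Bt+\bar s_0,\qquad \bar B^\top\bar z=0. \tag{11}$$
*The difference quotients of each $g_i$ lie in $[-L/(1+L),\,L/(1-L)]$.*

*Proof.* Symmetry follows from $S_-^\top=-S_-$. We have $H(x,-x)=(Sx,Sx)$ and $H(x,x)=(S^\top x,-S^\top x)$, which gives the norm. The first of these formulas gives $(s,s)=H\bar z+\bar Bt+\bar s_0$, and $v=(s,s)-\bar z$. The other two identities follow from the definitions. Each difference quotient of $g_i$ has the form $\theta/(1-\theta)$ with $|\theta|\le L$. ∎

The $g_i$ inherit compact support and $C^1$ smoothness from the gates, and they dilate in the same way.

### B.2 Assembling the kernel and the prior

For $\beta,h>0$ and $e\in\mathbb R^{2m}$, define
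$$G=\begin{pmatrix}\beta I_d&\bar B^\top&0\\ \bar B&I-H&e\\0&e^\top&1/2\end{pmatrix},\qquad p(t)=\begin{pmatrix}t+(h-t_0)\mathbb 1\\h\mathbb 1-\bar z(t)\\h\end{pmatrix},\qquad \xi(t)=Gp(t).$$
By (11),
$$\xi(t)=\begin{pmatrix}\beta\big(t+(h-t_0)\mathbb 1\big)+h\bar B^\top\mathbb 1\\ o+v(t)\\ e^\top(h\mathbb 1-\bar z(t))+h/2\end{pmatrix},\qquad o=(h-t_0)\bar B\mathbb 1+h(I-H)\mathbb 1+he-\bar s_0. \tag{12}$$
The offsets $o_i$ let one scalar function play the roles of all the $g_i$, on separate intervals.

From now on, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-0.7,0.7]$ and is supported in $(-1,1)$.

**Lemma 10.** *Let the network of Lemma 9 realise $F$. Suppose that $\mu,\Lambda>0$ and a Lipschitz function $g:\mathbb R\to\mathbb R$ satisfy:*

1. *$\Lambda(\mu+g')\ge\max_{[-2,2]}A''$ almost everywhere;*
2. *$0\prec G\prec\mu^{-1}I$;*
3. *$\|\xi(t)\|_\infty\le\Lambda$ and $g(\xi(t))=(0,\bar z(t),0)$ for all $t\in\mathcal C$.*

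*Put $\psi_0(\eta)=t_0-h+\mu\Lambda\eta+g(\Lambda\eta)$, and define $Q$ and $K$ by $Q(0)=0$ and*
$$Q'(\eta)=\psi_0(0)-A'(0)+\int_0^\eta\chi(x/2)\big(\psi_0'-A''\big)(x)\,dx,\qquad K=\Lambda^{-1}(G^{-1}-\mu I)^{-1}. \tag{13}$$
*Then $F$ is a kGLM predictor with factor $e^{-Q}$, a strictly positive definite kernel extending $K$, and $2m+1$ auxiliary observations.*

*Proof.* By condition 1, $Q$ is convex and $C^1$. Also $\psi=\psi_0$ on $[-1,1]$. By condition 2, $K\succ0$. Set $\eta=\xi(t)/\Lambda$. Condition 3 gives
$$\bar t-\psi(\eta)=\bar t+(h-t_0)\mathbb 1-g(\xi)-\mu\xi=p-\mu\xi=(G^{-1}-\mu I)\xi=K^{-1}\eta.$$
So $\eta$ is the unique solution of (8), and $\bar t-\psi(\eta)=(I-\mu G)p(t)$.

The last entry of $p$ is a nonzero constant, so every affine function of $(t,z)$ is a linear function of $p$. Since $I-\mu G$ is invertible, $F(t)=C(\bar t-\psi(\eta))$ for a fixed matrix $C$. On $X\cup\widetilde X$, take the kernel
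$$\begin{pmatrix}K&C^\top\\C&CK^{-1}C^\top+I\end{pmatrix}\succ0.$$
Then (9) gives $f^*(\widetilde X)=F(t)$. ∎

### B.3 Monotone DEQs

*Proof of Proposition 7.* Multiplying $u$ and $\phi(u)$ by $\Delta^{1/2}$ preserves the slope conditions, so we may take $\Delta=I$. We first apply a Cayley transform, as in Peaceman–Rachford splitting. For small $\varepsilon>0$, put
$$x=\phi(u)+\varepsilon u,\qquad y=u-(1-\varepsilon)\phi(u),\qquad s=x+y,\qquad z=x-y.$$
As functions of $u_i$, both $x_i$ and $y_i$ have difference quotients in $[\varepsilon,1+\varepsilon]$. Hence $z_i=\gamma_i(s_i)$ with $\operatorname{Lip}\gamma_i\le L=1/(1+2\varepsilon)$.

Write $a=\phi(u)$ and substitute $u=Wa+Ut+b$. The linear parts of $x$ and $y$ in $a$ have inner product
$$(a+\varepsilon Wa)^\top\big(Wa-(1-\varepsilon)a\big).$$
For small $\varepsilon$ this is negative for all $a\ne0$. The linear part of $s$ is therefore strictly shorter than that of $z$. It follows that $a$ is an affine function of $(t,z)$, and that $s=Sz+Bt+s_0$ with $\|S\|<1$.

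This gate network is a contraction, so its solution is bounded on $\mathcal C$, and it realises $F$. Outside the range of $s(t)$, modify the gates to have compact support and Lipschitz constant at most $L$.

Take $\mu=1/2$ and $\beta=1$. The spectrum of $I-H$ lies in $(0,2)$. After dilating to make $B$ small, condition 2 of Lemma 10 holds for all small $e$. Choose such an $e$ outside finitely many hyperplanes, so that each of the middle $2N$ entries of $G\mathbb 1$ differs from every other entry.

As $h\to\infty$, we have $\xi(t)=hG\mathbb 1+O(1)$ uniformly on $\mathcal C$. For large $h$, the summands of
$$g=\sum_{i=1}^{2N}g_i(\cdot-o_i)$$
therefore have disjoint supports, and the $i$th support contains no coordinate of $\xi(t)$ except possibly $o_i+v_i(t)$. Thus $g(\xi)=(0,\bar z,0)$. Finally, $\mu+g'\ge\frac12-\frac L{1+L}>0$. Conditions 1 and 3 hold for large $\Lambda$, and Lemma 10 applies. ∎

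## C Making feedback arbitrarily weak

We use the following classical result.

**Theorem 11** (Kolmogorov, 1957). *For each closed cube in $\mathbb R^d$ there are continuous univariate functions $\varphi_{lj}$ such that every continuous function on the cube equals $\sum_{l=0}^{2d}\Phi_l\big(\sum_{j=1}^d\varphi_{lj}(t_j)\big)$ for some continuous univariate $\Phi_0,\dots,\Phi_{2d}$.*

Approximate first the outer and then the inner functions by polynomials with rational coefficients. Together with Tietze's extension theorem, this shows that any $r$ continuous functions on $\mathcal C$ can be uniformly approximated, to any accuracy, by an acyclic network of $(2d+1)(d+r)$ rational polynomial gates.

**Lemma 12.** *For each countable $\mathcal S\subset C^1(\mathbb R)$ there is a countable set $\mathcal G$ of compactly supported $C^1$ functions with the following property. Let $F$ be as in Theorem 5 and let $\delta>0$ be rational. Then $F$ is realised by a gate network of the size $m$ in (5), with*
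$$\gamma_i\in\mathcal G,\qquad \operatorname{Lip}\gamma_i\le\delta,\qquad |S_{ij}|\le\delta\quad\text{for all }i,j.$$

*Proof.* **Step 1: splitting an activation.** Fix a smooth $\vartheta\ge0$ supported in $[-0.6,0.6]$ with $\sum_{k\in\mathbb Z}\vartheta(x-k)=1$. Let $\phi\in\mathcal S$, let $M$ be a positive integer, and let $\varepsilon\in(0,1]$ be rational. Write $\ell_k$ for the tangent line of $\phi$ at $k\varepsilon$. For $j\in\{0,1\}$, with congruences modulo 2, define
$$a(x)=\sum_k\vartheta(x/\varepsilon-k)\ell_k(x),\qquad D(x)=\sum_k\vartheta(x/\varepsilon-k)\phi'(k\varepsilon),$$
$$\vartheta_j(x)=\sum_{k\equiv j}\vartheta(x/\varepsilon-k),\qquad \nu_j(x)=\sum_{k\equiv j,\ |k\varepsilon|\le M}\chi(x/\varepsilon-k)\,(\phi-\ell_k)(x).$$

The summands of $\nu_j$ have disjoint supports. Let $\omega$ be the modulus of continuity of $\phi'$ on $[-M-1,M+1]$. On the support of the $k$th summand, $|(\phi-\ell_k)'|\le\omega(\varepsilon)$ and $|\phi-\ell_k|\le\varepsilon\omega(\varepsilon)$. Hence
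$$\operatorname{Lip}\nu_j\le(1+\|\chi'\|_\infty)\,\omega(\varepsilon). \tag{14}$$

Suppose $|x|\le M-1$ and $|w|\le\varepsilon/10$. Whenever $\vartheta(x/\varepsilon-k)\ne0$, we have
$$\phi(x+w)=\ell_k(x)+\phi'(k\varepsilon)w+\nu_{k\bmod2}(x+w).$$
Averaging over $k$ gives the exact identity
$$\phi(x+w)=a(x)+D(x)w+\sum_{j=0}^1\vartheta_j(x)\nu_j(x+w). \tag{15}$$

Let $\mathcal G$ consist of all functions $r_1f(\cdot/r_2)\chi(\cdot/r_3)$, where $r_1,r_2,r_3$ are positive rationals and $f$ is a rational polynomial, a member of $\mathcal S$, or one of the functions $a,D,\vartheta_j,\nu_j$ for some $(\phi,M,\varepsilon)$. This set is countable. It is closed under positive rational rescaling of arguments and values.

**Step 2: an exact correction equation.** Fix an integer $M\ge2+\max_{\mathcal C}\|u^*\|_\infty$. Using $(2d+1)(d+N+N^2)$ acyclic gates, compute a vector $\hat u(t)$ and a matrix $R(t)$ that are entrywise within $\varepsilon/10$ of $u^*(t)$ and $J(t)^{-1}$.

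Put $w=u^*-\hat u$ and apply (15) to each $\phi_i$ at $x=\hat u_i$. This gives $\phi(u^*)=a+Dw+y$, where $a$ has entries $a_i(\hat u_i)$, the matrix $D$ is diagonal with entries $D_i(\hat u_i)$, and
$$y_i=\sum_{j=0}^1\vartheta_j(\hat u_i)\,\nu_{ij}(\hat u_i+w_i).$$
Define
$$r=W(a+y)+Ut+b-\hat u,\qquad E=I-R+RWD.$$
Equation (1) says that $(I-WD)w=r$. Multiplying by $R$ yields
$$w=Ew+Rr. \tag{16}$$
As $\varepsilon\to0$, uniformly on $\mathcal C$, we have $D\to\operatorname{diag}\phi'(u^*)$, the matrix $R$ stays bounded, and $w,E,r\to0$.

**Step 3: the network.** Compute every product with two squaring gates, by (2). Use four groups of gates.

- **(I)** The gates for $\hat u$ and $R$; the $4N$ gates $a_i,D_i,\vartheta_0,\vartheta_1$ evaluated at $\hat u_i$; and $2N^2$ squares for the products $(RW)_{ik}D_{kk}$.
- **(II)** The $2N^2$ squares for the products $E_{ik}w_k$, and the $2N$ gates $\nu_{ij}(\hat u_i+w_i)$.
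- **(III)** The $4N$ squares for the products in $y$, followed by $2N^2$ squares for the products $R_{ik}r_k$.
- **(IV)** The $N$ gates $\phi_i(\hat u_i+w_i)$.

Wherever $w$ is an argument, wire in the right side of (16), which is a linear combination of gate outputs. Every argument is then affine in $t$ and the gate outputs, so we have a system (10) of size $m$. By Step 2, the true values of all these quantities solve it. Group IV shows that it realises $F$.

Cut off each gate outside the range of its argument, so that it lies in $\mathcal G$. Let $L_i$ be positive rational bounds for the resulting Lipschitz constants, chosen as follows.

In group III the arguments are bounded uniformly in $\varepsilon$, so the cutoffs and the $L_i$ can be independent of $\varepsilon$. In group II the squares have arguments $E_{ik}\pm w_k$, which are bounded by a rational $\varepsilon'\to0$. We use $x^2\chi(x/(2\varepsilon'))$ for them, which has Lipschitz constant $O(\varepsilon')$. Together with (14), this lets $L_i\to0$ throughout group II.

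**Step 4: rescaling.** Consider the nonnegative matrix $\mathcal M_{ij}=L_i|S_{ij}|$. It is block triangular for the ordering I, II $\cup$ III, IV. The first and last diagonal blocks are nilpotent.

Within the middle block, the weights $S_{ij}$ do not depend on $\varepsilon$. Only the gates of group II read $w$ there, so every directed cycle passes through group II. The middle block of $\mathcal M$ therefore converges to a nilpotent matrix. Hence the spectral radius of $\mathcal M$ tends to zero.

Fix $\varepsilon$ so that this radius is below $\delta^2$. By the Neumann series, the vector $\pi=(\delta^2I-\mathcal M)^{-1}\mathbb 1$ is positive. It satisfies $\mathcal M\pi<\delta^2\pi$ entrywise, and we replace it by a nearby rational vector with the same properties.

Divide $z_i$ by $\pi_i$ and $s_i$ by $\delta\pi_i/L_i$. The new gates $x\mapsto\gamma_i(\delta\pi_ix/L_i)/\pi_i$ belong to $\mathcal G$ and are $\delta$-Lipschitz. The new weights are $L_iS_{ij}\pi_j/(\delta\pi_i)$, and their absolute row sums are less than $\delta$. ∎

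## D Proof of main result

*Proof of Theorem 5.* **The prior.** Fix $\mu\in(0,1/4]$ and $h=1$. Choose $\Lambda\ge2$ with $\mu\Lambda/2\ge\max_{[-2,2]}A''$.

Consider pairs consisting of a finite tuple of $(\mu/4)$-Lipschitz gates from $\mathcal G$ and an integer $M$ such that the associated functions $g_i$ of Lemma 9 are supported in $(-M,M)$. These $g_i$ are $(\mu/2)$-Lipschitz. There are countably many such pairs. List them in a sequence indexed by $l\ge1$ in which each pair occurs infinitely often.

For the $l$th pair, choose $\tau_l>0$ and centres $o_i^{(l)}$, one for each $g_i$, so that the intervals $o_i^{(l)}+[-\tau_lM,\tau_lM]$ are disjoint and lie in $(1+2^{-l-1},1+2^{-l})$. In particular, $\tau_l\to0$. On these intervals define
$$g\big(o_i^{(l)}+x\big)=\tau_l\,g_i(x/\tau_l),$$
and set $g=0$ elsewhere.

The function $g$ is supported in $[1,3/2]$. It is a pointwise limit of finite sums of $(\mu/2)$-Lipschitz $C^1$ functions with disjoint supports, so it is $(\mu/2)$-Lipschitz. Condition 1 of Lemma 10 holds. Define $Q$ by (13) and put $q=e^{-Q}$. No DEQ has been used so far.

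**The kernel.** Now let $F$ be given. Apply Lemma 12 with $\delta\le\min\{\mu/4,\,1/(400m^2)\}$, which is possible because $m$ does not depend on $\delta$. Then $\sum_{i,j}|H_{ij}|\le1/100$.

Choose an integer $M$ so that $(-M,M)$ contains the supports of the $g_i$ and all values $v_i(t)$. Choose $\beta\in(0,1]$ so that $\beta\|t+(1-t_0)\mathbb 1\|_\infty\le1/2$ on $\mathcal C$.

Let $l$ run through the occurrences of this tuple of gates with this $M$. For each such $l$, dilate the network by $\tau_l$ and, in terms of the dilated network, set
$$e=o^{(l)}-(1-t_0)\bar B\mathbb 1-(I-H)\mathbb 1+\bar s_0.$$
Then $o=o^{(l)}$ in (12). The middle coordinates of $\xi(t)$ lie in their assigned intervals, and $g$ maps them to $\bar z(t)$.

As $l\to\infty$, the dilated $\bar B$, $\bar s_0$ and $\bar z(t)$ tend to zero uniformly, while $o^{(l)}\to\mathbb 1$. Hence $e\to H\mathbb 1$ and
$$G\longrightarrow\begin{pmatrix}\beta I&0&0\\0&I-H&H\mathbb 1\\0&(H\mathbb 1)^\top&1/2\end{pmatrix}.$$
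The lower two-by-two block differs from $\operatorname{diag}(I,1/2)$ by at most $1/50$ in norm. So $0\prec G\prec\frac43I$ for large $l$, which gives condition 2.

By (12), for large $l$ the first $d$ coordinates and the last coordinate of $\xi(t)$ lie in $(-1,1)$, where $g=0$. Also $\|\xi(t)\|_\infty\le3/2\le\Lambda$. This gives condition 3. Lemma 10 now shows that $F$ is a kGLM predictor with the fixed factor $q$.

**Contraction.** From (13), $\|K\|\le\Lambda^{-1}(3/4-1/4)^{-1}=2/\Lambda$. Put $a_0=\min_{[-2,2]}A''>0$. For almost every $\eta$,
$$1+\rho'(\sigma(\eta))=\frac{A''(\eta)+Q''(\eta)}{A''(\eta)}\le\frac{3\mu\Lambda}{2a_0}.$$
Indeed, on $[-2,2]$ the numerator is at most $\psi_0'\le3\mu\Lambda/2$. Elsewhere the ratio is 1, and $\mu\Lambda/2\ge a_0$. The left side of (6) is therefore at most $3\mu\sup A''/a_0$. If $A''$ is bounded, choose $\mu$ at the outset to make this less than 1. ∎

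*Proof of Corollary 6.* Proposition 4 gives one direction. For the other, run the proof above with $\mathcal S=\{\phi_1,\dots,\phi_N\}$. Then set $g$ to zero outside the finitely many intervals used for $F$. The conditions of Lemma 10 still hold. Now $g$ is $C^1$, so $Q$ is $C^2$. ∎

## E Classification under a Gaussian prior

We use Theorem 3 of Ax (1971), applied to the fraction field of the real-analytic functions on a ball.

**Theorem 13** (Ax). *Let $y_1,\dots,y_l$ be real-analytic functions on a ball in $\mathbb R^d$, no nontrivial rational linear combination of which is constant. Then $\mathbb R(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})$ has transcendence degree at least $l+\operatorname{rank}(\partial y_i/\partial t_j)$ over $\mathbb R$.*

**Lemma 14.** *Let $u_1,\dots,u_N$ be nonconstant real-analytic functions on a ball, pairwise distinct up to sign. Suppose that each lies in the real span of*
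$$1,\ t_1,\dots,t_d,\ \tanh u_1,\dots,\tanh u_N.$$
*Then these $1+d+N$ functions are linearly independent.*

*Proof.* Modulo constants, the $u_i$ generate a finitely generated torsion-free abelian group. Choose integer combinations $y_1,\dots,y_r$ of them that form a basis of it. Then $u_i=n_i^\top y+c_i$ with $n_i\in\mathbb Z^r\setminus\{0\}$ and $c_i\in\mathbb R$. Each $\tanh u_i$ is a rational function of $e^{y_1},\dots,e^{y_r}$. By hypothesis, each $y_k$ therefore lies in $\mathbb R(t,e^y)$.

Choose nonzero reals $\omega_1,\dots,\omega_d$ so that $y_1,\dots,y_r,\omega_1t_1,\dots,\omega_dt_d$ are rationally independent modulo constants. At each choice only countably many values are excluded. The Jacobian of this family has rank $d$, so Theorem 13 gives transcendence degree at least $r+2d$. The field in question is generated by the $r+2d$ functions $t_j$, $e^{y_k}$ and $e^{\omega_jt_j}$. These functions are thus algebraically independent.

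Consequently, any relation $a_0+a^\top t+\sum_ib_i\tanh u_i=0$ remains true when $y$ is replaced by an independent variable $x$:
$$a_0+a^\top t+\sum_ib_i\tanh(n_i^\top x+c_i)=0\qquad\text{for all }(t,x)\in\mathbb R^d\times\mathbb R^r.$$
So $a=0$.

Restrict $x$ to a generic line through the origin, with parameter $s$. After sign changes, the arguments become $k_is+c_i$ with $k_i>0$ and distinct pairs $(k_i,c_i)$. Suppose some $b_i\ne0$, and among such terms take one with the largest $k_i$. Its meromorphic extension has a pole at $s=(-c_i+\mathrm i\pi/2)/k_i$.

No other term has this pole. Terms with smaller slope have all their poles farther from the real axis, and terms with equal slope have poles with a different real part. This contradicts the relation. Hence all $b_i$ vanish, and then so does $a_0$. ∎

*Proof of Theorem 8.* **Sufficiency.** Assume (7). Let $P$ be the zero-one matrix that repeats coordinate $i$ exactly $\Delta_{ii}$ times, so that $P^\top P=\Delta$. Take the kernel
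$$\begin{pmatrix}P\\C\end{pmatrix}K_0\begin{pmatrix}P\\C\end{pmatrix}^{\!\top},$$
prior means $Pb$ on $X$ and $c$ on $\widetilde X$, and statistics $\bar t=P\Delta^{-1}Bt$. Then $\eta=Pu^*$ solves (8) with this mean. The prediction is
$$c+CK_0(Bt-\Delta\tanh u^*)=F(t).$$

**Necessity.** Suppose that $F$ is the prediction of a Gaussian-prior tanh kGLM. By Appendix A, its canonical parameters satisfy
$$\eta=\eta_0+K(Et-\tanh\eta) \tag{17}$$
for a constant vector $\eta_0$ and a matrix $E$. They are analytic in $t$ by the implicit function theorem. The rows of $k(\widetilde X,X)$ lie in the row space of $K$, so $F$ is an affine function of $\eta$.

Extend $u_1^*,\dots,u_N^*$ to a list $\bar u=(\bar u_1,\dots,\bar u_{N'})$ that represents, up to sign and without repetition, all the $u_i^*$ and all nonconstant $\eta_j$. By (1) and (17), Lemma 14 applies to this list. There are therefore unique expansions
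$$\bar u=\bar W\tanh\bar u+\bar Ut+\text{const},\qquad F=\bar V\tanh\bar u+\bar V_0t+\text{const}.$$
By uniqueness, the first $N$ rows of $\bar W$ are $(W,0)$ and the first $N$ rows of $\bar U$ are $U$. Likewise $\bar V=(V,0)$ and $\bar V_0=V_0$.

Let $\mathcal I$ be the set of indices $i$ for which $\pm\bar u_i$ occurs among the $\eta_j$. By (17), the expansions of $F$ and of each $\bar u_i$ with $i\in\mathcal I$ involve only indices in $\mathcal I$. Following paths backwards from the output of the reduced DEQ gives $\{1,\dots,N\}\subseteq\mathcal I$. The remaining indices lie in $\mathcal I$ by construction.

We can thus write $\eta=P\bar u+\text{const}$ and $\tanh\eta=P\tanh\bar u+\text{const}$, where $P$ has entries in $\{0,\pm1\}$, at most one nonzero entry in each row, and no zero column. The matrix $\bar\Delta=P^\top P$ is diagonal with positive integer entries. Comparing coefficients in (17) gives
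$$P\bar W=-KP,\qquad P\bar U=KE.$$

The first identity yields $\bar W=-\bar K\bar\Delta$, where $\bar K=\bar\Delta^{-1}P^\top KP\bar\Delta^{-1}\succeq0$. It also shows that $\operatorname{ran}P$ is invariant under $K$. Since $K$ is symmetric, the orthogonal complement is invariant too, and
$$\operatorname{ran}K\cap\operatorname{ran}P=K(\operatorname{ran}P)=P(\operatorname{ran}\bar W).$$
As $P$ is injective, the second identity now gives $\operatorname{ran}\bar U\subseteq\operatorname{ran}\bar W=\operatorname{ran}\bar K$.

The upper right block of $\bar W$ is zero, so the symmetric matrix $\bar K$ is block diagonal, say $\bar K=\operatorname{diag}(K_0,K_1)$. Write $\bar\Delta=\operatorname{diag}(\Delta,\Delta_1)$, and write the two blocks of $\bar U$ as $K_0B$ and $K_1B_1$. Then $W=-K_0\Delta$ and $U=K_0B$.

Finally, $F=(C,C_1)\bar u+\text{const}$ for some $C$ and $C_1$, because $F$ is affine in $\eta$. Comparing coefficients of $\tanh\bar u$ gives $V=CW$ and $C_1K_1=0$. Comparing coefficients of $t$ gives $V_0=CU+C_1K_1B_1=CU$. This is (7). ∎
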